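\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title[A sharp threshold for chaos in adaptive learning]{A sharp threshold for chaos in multi-agent learning\\ with general adaptive learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiplicative Weights Update (MWU) with a fixed learning rate is chaotic in large asymmetric congestion games with two strategies. Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras extended this to one family of adaptive rules, under which the learning rate converges. We treat every rule that depends continuously on the history of play, with no convergence assumption, and find a sharp threshold. Let $\rho\ge1$ be the ratio between the slopes of the two linear costs, and let the rates range over $[\eta_{\min},\eta_{\max}]$. If $\eta_{\max}/\eta_{\min}<\rho$, then beyond an explicit population size every rule is Li--Yorke chaotic, and even distributionally chaotic, with entropy at least $\ln\frac{1+\sqrt5}{2}$. If $\eta_{\max}/\eta_{\min}\ge\rho$, an explicit rule has no scrambled pair at any population size. We also give an exact criterion for the earlier family: its entropy equals that of the limiting fixed-rate map, and it is Li--Yorke chaotic if and only if this entropy is positive.
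\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Congestion games are among the most benign environments for multi-agent learning, yet standard algorithms can fail in them badly. MWU with a constant step size is chaotic already with two routes and linear costs \cite{PPP,family}. In non-atomic games this happens whenever the routes are unequal and the population is large enough \cite{route}. The same phenomenon occurs for other regularizers \cite{forel} and for heterogeneous populations \cite{hetero}. Recent work describes its invariant measures \cite{natural} and studies a risk-sensitive variant \cite{risk}. In all these models the learning rates stay fixed in time.

Letting the rate respond to play is a classical way to stabilize small games \cite{wolf}. Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras \cite{source} tested this idea on large populations, with a rate that is a function $g$ of an averaged pseudo-regret. Their main result \cite[Theorem~4]{source} is that an asymmetric game is Li--Yorke chaotic once $\inf g$ exceeds an unspecified constant depending on the game. The pseudo-regret tends to zero, however, so their rate tends to $g(0)$, and their proof imports chaos from the limiting map. The general inheritance theorems for non-autonomous interval maps \cite{canovas,stefankova} also require a limiting map. To our knowledge, no previous result covers agents whose rates never settle. This leaves the following question.

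\begin{quote}
\textit{How much freedom in the choice of its learning rate does a large population need in order to avoid chaos?}
\end{quote}

{\bf Our approach.} We keep the game and the algorithm of \cite{source}, and we let the rate at each step be an arbitrary continuous function of the whole history. It may oscillate forever, and it may do so differently on different orbits. The only feature of the game that matters turns out to be the ratio $\rho\ge1$ between the slopes of the two costs.

{\bf Our main results.} We prove three theorems.
\begin{enumerate}
\item \emph{Chaos without a limiting rate} (Theorem~\ref{thm:general}). Fix $1\le\kappa<\rho$. Suppose that the normalized rate stays above an explicit constant and eventually grows by a factor of at most $\kappa$ per step. Then the dynamics are Li--Yorke chaotic, with entropy at least $\ln\frac{1+\sqrt5}2$. If the rates are bounded, the dynamics are also distributionally chaotic. The main theorem of \cite{source} is a special case.
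\item \emph{An exact criterion for the rule of \cite{source}} (Theorem~\ref{thm:regret}). Its entropy equals the entropy of MWU with the fixed rate $g(0)$. If this number is positive, the rule is distributionally chaotic. If it is zero, the rule has no scrambled pair. The value of $\inf g$ plays no role.
\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). All rules with rates in $[\eta_{\min},\eta_{\max}]$ are chaotic in large populations if and only if $\eta_{\max}/\eta_{\min}<\rho$. At the threshold, chaos is removed by making the rate inversely proportional to the sum of the two costs.
\end{enumerate}
The first result also covers every bounded schedule of large rates chosen in advance, whatever its range (Corollary~\ref{cor:schedule}), and games with more routes (Corollary~\ref{cor:routes}).

{\bf Our techniques.} With no limiting map available, we use two features shared by all the maps involved. They fix the equilibrium and repel from it. Also, far from the equilibrium, they act on the logarithm of the cost ratio almost as translations, and these are $\rho$ times longer in one direction than in the other. A long jump therefore cannot be undone in one step unless the rate grows by a factor of nearly $\rho$. It follows that an interval of orbits spread across the equilibrium contains one part that stays nearby and another that leaves and returns two steps later (Lemma~\ref{lem:excursion}). This is an analogue of a homoclinic orbit \cite{block} that no admissible rule can destroy. We pass from such coverings to scrambled sets by nested intervals and binary coding, as in \cite{liyorke,stefankova} and the tracking lemma of \cite{source}.

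Section~\ref{sec:fixed} collects the facts on fixed rates that are needed for the second result. Section~\ref{sec:dynamic} gives the basic estimates for adaptive rates, and Section~\ref{sec:chaos} proves the first two results. Section~\ref{sec:escape} shows that neither the bound $\kappa<\rho$ nor continuity can be dropped.

\section{Problem setup and preliminaries}\label{sec:prelims}

\subsection{Notions of chaos}
We write $x_n(p)\in(0,1)$ for the state at time $n$ of the orbit with initialization $x_0(p)=p\in(0,1)$.

\begin{definition}[\cite{liyorke,SS}]
For two initializations $p,p'$ put $d_n=|x_n(p)-x_n(p')|$. The pair is \emph{scrambled} if $\liminf d_n=0<\limsup d_n$. The system is \emph{Li--Yorke chaotic} on an interval $U$ if there is an uncountable $S\subseteq U$ in which every pair of distinct points is scrambled. It is \emph{distributionally chaotic} on $U$ if there are $d>0$ and an uncountable $S\subseteq U$ such that, for all distinct $p,p'\in S$ and all $\eps>0$, both $\{n:d_n\ge d\}$ and $\{n:d_n<\eps\}$ have upper density one.
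\end{definition}

Distributional chaos in this sense (type DC1) implies Li--Yorke chaos. Let $s_n(\eps)$ be the largest number of points of $U$ such that the orbits of any two are at least $\eps$ apart at some time before $n$. The \emph{entropy} on $U$ is
\[
h(U)=\lim_{\eps\to0}\limsup_{n\to\infty}\frac1n\ln s_n(\eps).
\]
For the iterates of a single map $f$ on a compact interval, the same formula gives its topological entropy $h(f)$. We will use the following classical results, for Theorem~\ref{thm:regret} only.

\begin{theorem}\label{thm:classical}
Let $f$ be a continuous self-map of a compact interval.
\begin{enumerate}
\item[(i)] \textup{(\cite{mis}; see \cite[Chapter 4]{ruette}.)} If $0<\lambda<h(f)$, then for arbitrarily large $q$ there are at least $e^{\lambda q}$ pairwise disjoint compact intervals such that the $f^q$-image of each contains all of them. Conversely, if two nondegenerate compact intervals with disjoint interiors have this covering property for some $q$, then $h(f)>0$.
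\item[(ii)] \textup{(\cite{smital}; see \cite[Theorem 2.1]{stefankova}.)} Suppose that $h(f)=0$ and that the limit set $\omega(z)$ of the orbit of $z$ is infinite. Then for each $k\ge0$ there are pairwise disjoint compact intervals $L_{k,i}$, indexed by $i$ modulo $2^k$, with
\[
f(L_{k,i})=L_{k,i+1},\qquad L_{k+1,i}\subseteq L_{k,i},\qquad \omega(z)\subseteq\textstyle\bigcup_iL_{k,i}.
\]
\item[(iii)] \textup{(A case of \cite[Chapter IV, Theorem A]{dMvS}.)} If $f$ is real analytic and nonconstant, it has no wandering interval. That is, if the iterates of a nondegenerate interval are pairwise disjoint, then they tend to a periodic orbit.
\end{enumerate}
\end{theorem}

\subsection{Linear congestion games and MWU}
A population of mass $N$ splits between two routes in proportions $x$ and $1-x$. The costs are $c_1=\gamma Nx$ and $c_2=\delta N(1-x)$, with $\gamma,\delta>0$. The equilibrium is $x=b$, where
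\[
b=\frac{\delta}{\gamma+\delta},\qquad\text{and we put}\qquad \beta=\min\{b,1-b\},\qquad \rho=\frac{1-\beta}{\beta}=\max\Big\{\frac\gamma\delta,\frac\delta\gamma\Big\}.
\]
MWU with rate $\eta$ multiplies the weight of route $i$ by $e^{-\eta c_i}$. In terms of the \emph{normalized rate} $a=\eta N(\gamma+\delta)$ we have $\eta(c_1-c_2)=a(x-b)$, so the update is
\[
f_a(x)=\frac{x}{x+(1-x)e^{a(x-b)}}.
\]
As is usual for this map (see, e.g., \cite{natural}), we pass to a logarithmic coordinate. Let $y=\ln(c_1/c_2)=\ln\frac{x(1-b)}{(1-x)b}$. Then $x=b+\phi(y)$, and on $(0,1)$ the map $f_a$ becomes
\[
F_a(y)=y-a\phi(y),\qquad \phi(y)=\frac{b(1-b)(e^y-1)}{1-b+be^y}.
\]
The function $\phi$ increases from $-b$ to $1-b$, with $\phi(0)=0$ and $\phi'(0)=b(1-b)$. Each step is directed towards $0$ and is shorter than $a$. Hence
\begin{equation}\label{eq:trap}
F_a([-R,R])\subset(-R,R)\qquad\text{whenever }0<a\le R.
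\end{equation}

\subsection{Adaptive learning rate model}

\begin{definition}
A \emph{rule} is a sequence of continuous functions $a_n:(0,1)\to(0,\infty)$. Its orbits are given by $x_{n+1}(p)=f_{a_n(p)}(x_n(p))$, or equivalently by
\begin{equation}\label{eq:dyn}
y_{n+1}(p)=y_n(p)-a_n(p)\,\phi(y_n(p)).
\end{equation}
\end{definition}

Each $y_n$ is continuous in $p$. By induction, any prescription of the $n$-th rate as a continuous function of $x_0,\dots,x_n$ and $a_0,\dots,a_{n-1}$ defines a rule. An example is the \emph{pseudo-regret rule} of \cite{source}, in which $a_0>0$ is a constant and
\begin{equation}\label{eq:regret}
a_n=g(r_n),\qquad r_n=\frac1n\sum_{i=0}^{n-1}a_i(x_i-b)\qquad(n\ge1),
\end{equation}
for a bounded continuous function $g:\R\to(0,\infty)$.

Throughout, $U\subset(0,1)$ is an arbitrary compact interval with $b$ in its interior.

\section{Expansion and rigidity for fixed learning rates}\label{sec:fixed}

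In this section $a>0$ and $b\in(0,1)$ are arbitrary, and $F=F_a$. The proofs are in Appendix~\ref{app:fixed}. For large $a$, \cite[Theorem 2]{source} shows that neighborhoods of the equilibrium expand over an absorbing interval. An exact criterion requires a version that holds at every rate.

\begin{lemma}\label{lem:core}
Let $K\ni0$ be a nondegenerate compact interval with $F(K)=K$. Then $ab(1-b)>2$, and $\bigcup_{k\ge0}F^k(V)\supseteq\intr K$ for every nondegenerate interval $V\ni0$.
\end{lemma}

Consequently, horseshoes carrying almost all the entropy can be reached from the equilibrium.

\begin{lemma}\label{lem:horseshoe}
Let $0<\lambda<h(f_a)$. Then $ab(1-b)>2$. Moreover, there are integers $q\ge1$ and $s\ge\max\{2,e^{\lambda q}\}$, a compact interval $Z\subset\R$, and disjoint compact intervals $J_1,\dots,J_s\subset\intr Z$, such that the following hold for $G=F^q$.
\begin{enumerate}
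\item[(i)] $Z\subset\intr G(J_i)$ for every $i$.
\item[(ii)] For every nondegenerate interval $V\ni0$ there is $k$ with $Z\subset\intr F^k(V)$.
\item[(iii)] For every $\eps>0$ there are $k\geq1$ and compact intervals $D_j\subset Z$ of length at most $\eps$, indexed by $j$ modulo $k$, with $D_{j+1}\subset\intr G(D_j)$ and $Z\subset\intr G^{k+1}(D_j)$.
\end{enumerate}
\end{lemma}

For the opposite case, call a bounded real sequence $(u_n)$ an \emph{asymptotic pseudo-orbit} of $F$ if $u_{n+1}-F(u_n)\to0$.

\begin{lemma}\label{lem:zero}
Let $h(f_a)=0$, and let $(u_n)$ and $(u'_n)$ be asymptotic pseudo-orbits of $F$. If $\liminf|u_n-u_n'|=0$, then $|u_n-u_n'|\to0$.
\end{lemma}

This fails for general maps of zero entropy, for instance for the identity. Related statements are due to C\'anovas \cite{canovas}, who assumes the shadowing property, and to Preiss and Sm\'\i tal \cite{PS}, who study small autonomous perturbations.

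\section{Basic properties of the adaptive learning dynamics}\label{sec:dynamic}

\subsection{Expansion around the equilibrium}
For $b\ne\frac12$ and $1\le\kappa<\rho$, define
\begin{equation}\label{eq:A}
\theta=\beta(\rho-\kappa),\qquad M=\ln\frac{2\kappa+4}{\theta},\qquad A=A(b,\kappa)=\frac{10M}{\min\{\beta,\theta\}}.
\end{equation}

\begin{lemma}\label{lem:constants}
Let $b<\frac12$. Then $A\phi(y)/y\ge3$ for $0<|y|\le M$, and $A(\phi(M)-\kappa b)\ge2M$.
\end{lemma}

\begin{proof}
Here $\theta=1-(1+\kappa)b<1$, so $M\ge\ln6>\frac32$. Since $1-b+be^y\le\max\{1,e^y\}$,
\[
|\phi(y)|\ge b(1-b)(1-e^{-|y|})\ge\frac b2\cdot\frac{|y|}{1+|y|}.
\]
As $A\ge10M/b$, for $0<|y|\le M$ we get $A\phi(y)/y\ge5M/(1+M)\ge3$.

Next let $\tau=\min\{b,\theta/2\}$ and $x=(1+\kappa)b+\tau$. Then $x\le(\kappa+2)b$ and $1-x\ge\theta/2$, so the $y$-coordinate of $x$ is at most $M$. Hence $\phi(M)\ge x-b=\kappa b+\tau$. Finally, $A\tau\ge5M$.
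\end{proof}

We will often use an elementary fact. If $\psi$ is continuous on a compact interval $P$, and $\psi(P)$ contains a compact interval $J$, then some compact subinterval of $P$ is mapped exactly onto $J$, with endpoints going to endpoints.

\begin{lemma}[Doubling Property]\label{lem:doubling}
Let $b<\frac12$ and $a_n\ge A$ on $U$. At every point of $U$,
\begin{equation}\label{eq:double}
0<|y_n|\le M\implies y_{n+1}/y_n\le-2.
\end{equation}
If $0<t\le M$ and a compact interval $P\subseteq U$ satisfies $y_n(P)\supseteq[-t,t]$, then $P$ has a compact subinterval $P'$ with $y_n(P')=[-t,t]$ and $y_{n+1}(P')\supseteq[-2t,2t]$.
\end{lemma}

\begin{proof}
The implication follows from \eqref{eq:dyn} and Lemma~\ref{lem:constants}. Choose $P'$ with $y_n(P')=[-t,t]$, apply \eqref{eq:double} at points where $y_n=\pm t$, and use the intermediate value theorem.
\end{proof}

\subsection{Convergence of the pseudo-regret rule}
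In this subsection the rule is \eqref{eq:regret}, and we put $a^\star=g(0)$ and $F=F_{a^\star}$. Part (i) of the next lemma appears in \cite[Section 4]{source} for large $\inf g$.

\begin{lemma}\label{lem:conv}
There is a compact interval $I$ with $F(I)\subset I$ that contains $y_n(U)$ for all $n$. Moreover:
\begin{enumerate}
\item[(i)] Uniformly on $U$, we have $r_n\to0$, $a_n\to a^\star$, and $y_{n+k}-F^k(y_n)\to0$ for each fixed $k$.
\item[(ii)] Let $J,J'$ be compact intervals with $J'\subset\intr F^k(J)$. For all large $n$, every compact interval $P\subseteq U$ with $y_n(P)\supseteq J$ has a compact subinterval $P'$ with $y_n(P')=J$ and $y_{n+k}(P')\supseteq J'$.
\item[(iii)] Given $q$ and $\eps>0$, there is $\eps'>0$ such that, for all large $n$ and all $p,p'\in U$,
\[
|y_n(p)-y_n(p')|\le\eps'\implies|y_{n+j}(p)-y_{n+j}(p')|<\eps\quad\text{for }0\le j\le q.
\]
\end{enumerate}
\end{lemma}

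\begin{proof}
Take $I=[-R,R]\supseteq y_0(U)$ with $R\ge\max\{a_0,\sup g\}$, and apply \eqref{eq:trap}. Summing \eqref{eq:dyn} gives $r_n=(y_0-y_n)/n$, so $|r_n|\le2R/n$. The continuity of $g$ and the uniform continuity of $F$ on $I$ now give (i) and (iii). For (ii), choose $P'$ with $y_n(P')=J$. Fix two points of $J$ whose $F^k$-images lie strictly on opposite sides of $J'$. By (i), for large $n$ the corresponding values of $y_{n+k}$ on $P'$ also lie on opposite sides of $J'$.
\end{proof}

The early steps of the rule could conceivably collapse $U$ onto the equilibrium. The next lemma excludes this.

\begin{lemma}\label{lem:nocollapse}
If $a^\star b(1-b)>2$, then there is a nondegenerate compact interval $V\ni0$ such that $V\subseteq y_n(U)$ for infinitely many $n$.
\end{lemma}

\begin{proof}
We have $F'(0)=1-a^\star b(1-b)<-1$. Also $y_n(b)=0$ for all $n$, so $a_n(b)=a^\star$ for $n\ge1$. The function $y_1=F_{a_0}\circ y_0$ is analytic and nonconstant, so $b$ is an isolated zero of it. If $b$ is an isolated zero of $y_n$ for some $n\geq1$, then $y_{n+1}(p)/y_n(p)\to F'(0)\ne0$ as $p\to b$, so $b$ is an isolated zero of $y_{n+1}$. Hence $m_n=\max_U|y_n|$ is positive for all $n$.

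By Lemma~\ref{lem:conv}(i), there are $\mu>1$ and $t>0$ such that, on $U$ and for all large $n$, $|y_n|\le t$ implies $|y_{n+1}|\ge\mu|y_n|$. Since $y_n(U)$ is an interval containing $0$, this gives $m_{n+1}\ge\mu\min\{m_n,t\}$. Thus $m_n\ge t$ for all large $n$, and one of $[0,t]$ and $[-t,0]$ can serve as $V$.
\end{proof}

\section{Coverings and chaos in the adaptive MWU map}\label{sec:chaos}

\subsection{From coverings to scrambled sets}
Under a history-dependent rule the current state does not determine the future. We therefore formulate coverings in terms of initializations. Fix a rule and a compact interval $Z\subset\R$.

\begin{definition}
A compact interval $P\subseteq U$ is \emph{$n$-full} if $y_n(P)\supseteq Z$. A set $C\subseteq U$ is a \emph{move} from time $n$ to time $n'>n$ if every $n$-full interval contains an $n'$-full interval that lies in $C$.
\end{definition}

We describe moves by conditions on the orbit, so $\{y_n\in J\}$ stands for $\{p\in U:y_n(p)\in J\}$. The intersection of a move from $n$ to $n'$ with a move from $n'$ to $n''$ is a move from $n$ to $n''$. If $U$ is $n$-full, any finite or infinite sequence of consecutive moves starting at time $n$ has a common point, since it yields a nested sequence of compact intervals.

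\begin{lemma}[Scrambling Lemma]\label{lem:scramble}
Let $d>0$, and let $T$ be an infinite set of times such that $U$ is $(\min T)$-full. Assume the following.
\begin{enumerate}
\item[(G)] For each $\eps>0$ there is $n_\eps$ such that, for all $n\in T$ with $n\ge n_\eps$ and all $\ell$, some move $C$ from $n$ to a time in $T$ satisfies
\[
|x_j(p)-x_j(p')|<\eps\qquad(p,p'\in C,\ n\le j\le n+\ell).
\]
\item[(S)] For each $n\in T$ there are moves $C^0,C^1$ from $n$ to a common time in $T$, and a time $j\ge n$, such that
\begin{equation}\label{eq:sep}
|x_j(p)-x_j(p')|\ge d\qquad(p\in C^0,\ p'\in C^1).
\end{equation}
\end{enumerate}
Then the rule is Li--Yorke chaotic on $U$. It is distributionally chaotic on $U$ if in addition the following holds.
\begin{enumerate}
\item[(S$^+$)] For each $n\in T$ and each $\ell$, the moves in \textup{(S)} can be chosen so that \eqref{eq:sep} holds for all $j\in[n,n+\ell]$.
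\end{enumerate}
\end{lemma}

\begin{proof}
Starting at $\min T$, we arrange consecutive moves in stages $k=1,2,\dots$. In stage $k$, first use moves $C^0$ from (S) until a time $n\ge\max\{k,n_{1/k}\}$ is reached. Then use (G) with $\eps=1/k$ and $\ell=kn$, arriving at a time $n'$. Finally take a pair $C^0_k,C^1_k$ from (S) at time $n'$, with $\ell=kn'$ if (S$^+$) holds. The two moves of this pair end at the same time, and stage $k+1$ begins there.

For $\sigma\in\{0,1\}^{\mathbb N}$, let $p_\sigma$ be a common point of the moves obtained by selecting $C_k^{\sigma_k}$ in each stage $k$. In stage $k$, the orbits of any $p_\sigma$ and $p_{\sigma'}$ are $1/k$-close throughout $[n,(k+1)n]$. If $\sigma_k\ne\sigma'_k$, they are at least $d$ apart at some time $j\ge k$, and under (S$^+$) throughout $[n',(k+1)n']$. It remains to take an uncountable family of binary sequences any two of which differ infinitely often. One sequence from each class modulo finite changes will do, because each class is countable.
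\end{proof}

\subsection{Chaos without a limiting rate}
Fix $\kappa$ with $1\le\kappa<\rho$, and call a time $n$ \emph{tame} if $a_{n+1}\le\kappa a_n$ on $U$. In this subsection $Z=[-M,M]$, with $M$ and $A$ as in \eqref{eq:A}.

\begin{lemma}[Excursion Lemma]\label{lem:excursion}
Let $b<\frac12$, and let $a_n\ge A$ on $U$ for all $n$.
\begin{enumerate}
\item[(i)] $U$ is $n$-full for all large $n$.
\item[(ii)] The \emph{hold} $H_n=\{|y_n|\le M/2\}$ is a move from $n$ to $n+1$.
\item[(iii)] For all $\eps>0$ and $\ell$, the \emph{rest} $\{|x_j-b|<\eps\text{ for }n\le j\le n+\ell\}$ is a move from $n$ to every sufficiently late time.
\item[(iv)] If $n$ is tame, the \emph{excursion} $E_n=\{0\le y_n\le M,\ y_{n+1}\le-M\}$ is a move from $n$ to $n+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three parts follow from Lemma~\ref{lem:doubling}. For (i), start from some $[-t,t]\subseteq y_0(U)$ and double the radius at each step, capping it at $M$. For (ii), take $t=M/2$. For (iii), use a fixed $t\le M$ with $|\phi(\pm t)|<\eps$ at the times $n,\dots,n+\ell$, and then double as in (i).

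For (iv), let $P$ be $n$-full. Choose a compact interval $P_1\subseteq P$ with $y_n(P_1)=[0,M]$, and points $u,v\in P_1$ with $y_n(u)=0$ and $y_n(v)=M$. Then $y_{n+1}(u)=0$, and $y_{n+1}(v)\le-2M$ by \eqref{eq:double}. Among the points between $u$ and $v$ where $y_{n+1}=-M$, let $w$ be the closest to $v$. The interval $P'$ with endpoints $w$ and $v$ lies in $E_n$. By \eqref{eq:double}, $y_{n+2}(w)\ge2M$. On the other hand, $\phi>-b$, tameness and Lemma~\ref{lem:constants} give
\[
y_{n+2}(v)\le M-a_n(v)\phi(M)+a_{n+1}(v)\,b\le M-a_n(v)\big(\phi(M)-\kappa b\big)\le-M.
\]
So $P'$ is $(n+2)$-full.
\end{proof}

\begin{theorem}\label{thm:general}
Let $b\ne\frac12$ and $1\le\kappa<\rho$. Consider any rule with $a_n\ge A(b,\kappa)$ on $U$ for all $n$.
\begin{enumerate}
\item[(a)] If $a_{n+1}\le\kappa a_n$ on $U$ for infinitely many $n$, the rule is Li--Yorke chaotic on $U$.
\item[(b)] If $a_{n+1}\le\kappa a_n$ on $U$ for all large $n$, then also $h(U)\ge\ln\frac{1+\sqrt5}2$.
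\item[(c)] If there is $\nu>0$ such that $\nu a_n\le a_{n+1}\le\kappa a_n$ on $U$ for all large $n$, the rule is distributionally chaotic on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Exchanging the routes if necessary, assume $b<\frac12$. Choose $n_0$ such that $U$ is $n_0$-full and, in (b) and (c), the hypothesis holds for all $n\ge n_0$. Let $T=\{n:n\ge n_0\}$. Rests provide condition (G).

(a) From time $n$, use holds until a tame time $m\ge n$, and continue with either $E_m$ or $H_m\cap H_{m+1}$. The first choice gives $y_{m+1}\le-M$ and the second gives $y_{m+1}\ge-M/2$. Thus (S) holds with $d=\phi(-M/2)-\phi(-M)$, and Lemma~\ref{lem:scramble} applies.

(b) Each way of writing $k$ as an ordered sum of ones and twos gives a sequence of holds and excursions from $n_0$ to $n_0+k$, and hence an initialization. Consider two different sequences at the first time $m$ where they differ. One uses $E_m$, so $y_{m+1}\le-M$. The other uses $H_m$ followed by $H_{m+1}$ or $E_{m+1}$, so $y_{m+1}\ge-M/2$. With $d$ as in (a), it follows that $s_{n_0+k}(d)$ is at least the number of such sums. This is the $(k+1)$-st Fibonacci number, which gives the bound.

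(c) We may assume $\nu\le1$. Put $\xi=|\phi(-M)|$, so that $A\xi\ge3M$ by Lemma~\ref{lem:constants}. For $j\geq n_0$, on $E_j\cap E_{j+2}$ we have $|x_{j+1}-b|\ge\xi$ and
\[
a_j(x_j-b)=y_j-y_{j+2}+a_{j+1}|\phi(y_{j+1})|\ge a_{j+1}\xi-M\ge\tfrac23a_{j+1}\xi .
\]
Hence both $x_j$ and $x_{j+1}$ are at distance at least $2d$ from $b$, where now $d=\nu\xi/3$. Given $n$ and $\ell$, let $C^0$ be the rest with $\eps=d$, and let $C^1=E_n\cap E_{n+2}\cap\dots\cap E_{n+2\ell+2}$. Append holds so that both moves end at the same time. This proves (S$^+$).
\end{proof}

For the pseudo-regret rule, $a_{n+1}/a_n\to1$ uniformly on $U$. So all three parts apply as soon as $a_0$ and $\inf g$ are at least $A(b,\kappa)$ for some $\kappa\in(1,\rho)$. This recovers \cite[Theorem 4]{source}. For fixed $\kappa$ we have $A(b,\kappa)=O(1/\beta)$ as $\beta\to0$. This order is optimal, because MWU converges for constant rates below $2/(b(1-b))$ \cite{route}.

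\begin{corollary}\label{cor:schedule}
Let $1<\kappa<\rho$. Every sequence of constants $a_n\ge A(b,\kappa)$ with $\liminf a_n^{1/n}<\kappa$ gives Li--Yorke chaotic dynamics. In particular, every bounded sequence $a_n\ge A(b,\kappa)$ does.
\end{corollary}

\begin{proof}
If only finitely many times were tame, we would have $a_{n+1}>\kappa a_n$ for all large $n$, and so $\liminf a_n^{1/n}\ge\kappa$. Apply Theorem~\ref{thm:general}(a).
\end{proof}

\begin{corollary}\label{cor:routes}
Consider $m\ge3$ parallel routes with shares $z_i$ and costs $\gamma_iNz_i$, for arbitrary $\gamma_i>0$. Let $1\le\eta_{\max}/\eta_{\min}<m-1$. For all large $N$, MWU is distributionally chaotic under every choice of rates $\eta_n\in[\eta_{\min},\eta_{\max}]$ that depend continuously on the initial shares.
\end{corollary}

\begin{proof}
We use the reduction to two routes from \cite{route}. Let $\gamma_1$ be the largest slope, and put $\delta=(\sum_{i\ge2}1/\gamma_i)^{-1}\le\gamma_1/(m-1)$. Consider the segment given by $z_1=x$ and $z_i=(1-x)\delta/\gamma_i$ for $i\ge2$. On it, all routes other than the first cost $\delta N(1-x)$. The segment is therefore invariant at every rate, and it carries the two-route dynamics with $\rho=\gamma_1/\delta\ge m-1$. Apply Theorem~\ref{thm:general}(c) with $\kappa=1/\nu=\eta_{\max}/\eta_{\min}$.
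\end{proof}

\subsection{An exact criterion for the pseudo-regret rule}

\begin{theorem}\label{thm:regret}
Let $b\in(0,1)$ and $a_0>0$, let $g:\R\to(0,\infty)$ be bounded and continuous, and put $h^\star=h(f_{g(0)})$. The pseudo-regret rule \eqref{eq:regret} has the following properties.
\begin{enumerate}
\item[(a)] $h(U)=h^\star$.
\item[(b)] If $h^\star>0$, it is distributionally chaotic on $U$.
\item[(c)] If $h^\star=0$, it has no scrambled pair in $(0,1)$.
\end{enumerate}
In particular, it is Li--Yorke chaotic if and only if $h^\star>0$. This is the case whenever $b\ne\frac12$ and
\[
g(0)\ge A(b,1)=\frac{10}{\min\{\beta,1-2\beta\}}\ln\frac6{1-2\beta}.
\]
\end{theorem}

Distances in \cite{source} are measured between the pairs $(x_n,r_n)$. This gives the same scrambled pairs, since $r_n\to0$.

\begin{proof}
Let $F=F_{g(0)}$, and let $I$ be as in Lemma~\ref{lem:conv}. On $I$, distances in $x$ and in $y$ agree up to constant factors, so we work with $y$.

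\emph{Zero entropy.} Every initialization lies in some admissible $U$. By Lemma~\ref{lem:conv}, every orbit is thus an asymptotic pseudo-orbit of $F$. Part (c) follows from Lemma~\ref{lem:zero}.

\emph{The bound $h(U)\le h^\star$.} This is the analogue of an inequality in \cite{KS}. Fix $\eps>0$ and $k$. Let $\Sigma\subset I$ be a maximal set such that the $F$-orbits of any two of its points are at least $\eps$ apart at some time before $k$. By maximality and Lemma~\ref{lem:conv}(i), there is $n_1$ such that every block $(y_n(p),\dots,y_{n+k-1}(p))$ with $n\ge n_1$ and $p\in U$ stays within $2\eps$ of the $F$-orbit of a point of $\Sigma$. Label the block by such a point.

Cut $U$ into finitely many pieces, say $c$, on which each $y_j$ with $j<n_1$ varies by at most $\eps$. Suppose that two points lie in the same piece and that their first $m$ consecutive blocks from time $n_1$ have the same labels. Then their orbits are within $4\eps$ of each other before time $n_1+mk$. So at most $c|\Sigma|^m$ orbits can be pairwise $5\eps$-separated by that time, and the growth rate at scale $5\eps$ is at most $\frac1k\ln|\Sigma|$. Letting $k\to\infty$ and then $\eps\to0$ gives $h(U)\le h(F|_I)\le h^\star$.

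\emph{The bound $h(U)\ge h^\star$.} Assume from now on that $h^\star>0$. Take $\lambda\in(0,h^\star)$, and let $q,s,Z,J_i$ be given by Lemma~\ref{lem:horseshoe}. We define fullness using this $Z$. By Lemmas~\ref{lem:nocollapse}, \ref{lem:horseshoe}(ii) and \ref{lem:conv}(ii), the interval $U$ is $n_0$-full for arbitrarily large $n_0$. Take such an $n_0$, large, and let $T=\{n_0+qj:j\ge0\}$. By Lemmas~\ref{lem:horseshoe}(i) and~\ref{lem:conv}(ii), each set $\{y_n\in J_i\}$ with $n\in T$ is a move from $n$ to $n+q$. All $s^k$ itineraries of length $k$ through the disjoint intervals $J_i$ are therefore realized. Hence $h(U)\ge(\ln s)/q\ge\lambda$, which proves (a).

\emph{Distributional chaos.} Let $\eps'$ be given by Lemma~\ref{lem:conv}(iii) for $\eps=\dist(J_1,J_2)$, and take $n_0$ so large that its conclusion holds from time $n_0$ on. For $n\in T$, consider the two moves
\[
\{y_{n+qj}\in J_i\text{ for }0\le j\le\ell\},\qquad i=1,2.
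\]
Orbits from different moves are more than $\eps'$ apart throughout $[n,n+\ell]$. Otherwise they would be closer than $\dist(J_1,J_2)$ at the first time in $T$ from that moment on. This proves (S$^+$).

For (G), let $\eps>0$ be arbitrary and take the corresponding $\eps'$ from Lemma~\ref{lem:conv}(iii). Let $D_j$ be the intervals of Lemma~\ref{lem:horseshoe}(iii), with lengths at most $\eps'$. They involve only finitely many coverings, so Lemma~\ref{lem:conv}(ii) applies to all of these from some time on. For every later $n\in T$ and every $\ell$, the set
\[
\{y_{n+qj}\in D_j\text{ for }0\le j\le\ell\}
\]
is then a move from $n$ to $n+q(\ell+k+1)$. For large $n$, any two of its orbits are $\eps$-close throughout $[n,n+\ell]$. Lemma~\ref{lem:scramble} now gives (b).

Finally, if $g(0)\ge A(b,1)$, then Theorem~\ref{thm:general}(b) for the constant rule $a_n\equiv g(0)$ shows that $h^\star>0$.
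\end{proof}

\section{A note on the rules that escape chaos}\label{sec:escape}

MWU with a fixed rate is not chaotic in the symmetric game \cite{family,route}. We show that a range of exactly $\rho$ lets the agents turn any game into the symmetric one. The bound $\kappa<\rho$ in Theorem~\ref{thm:general} is therefore optimal, however large the rates are.

\begin{theorem}\label{thm:threshold}
Fix $\gamma,\delta>0$ and $0<\eta_{\min}\le\eta_{\max}$, and put $\kappa=\eta_{\max}/\eta_{\min}$.
\begin{enumerate}
\item[(a)] Let $\kappa<\rho$ and $N\ge A(b,\kappa)/((\gamma+\delta)\eta_{\min})$. Then every rule with learning rates in $[\eta_{\min},\eta_{\max}]$ is distributionally chaotic on $U$, and $h(U)\ge\ln\frac{1+\sqrt5}2$.
\item[(b)] Let $\kappa\ge\rho$ and let $N>0$ be arbitrary. Then the rule
\[
\eta_n=\frac{\Lambda}{c_1+c_2},\qquad \Lambda=\eta_{\min}N\max\{\gamma,\delta\},
\]
with the costs evaluated at $x_n$, takes values in $[\eta_{\min},\eta_{\max}]$. Each of its orbits converges to the equilibrium or to an orbit of period two, and it has no scrambled pair.
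\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:general} with $\nu=1/\kappa$.

For (b), the sum $c_1+c_2$ lies between $N\gamma$ and $N\delta$, so $\eta_{\min}\le\eta_n\le\rho\eta_{\min}$. Since $e^y=c_1/c_2$, the update is
\[
y_{n+1}=y_n-\Lambda\frac{c_1-c_2}{c_1+c_2}=-\psi(y_n),\qquad\psi(y)=\Lambda\tanh(y/2)-y.
\]
This is the fixed-rate map with $b=\frac12$ and $a=2\Lambda$. We include a short proof of its known behavior.

The function $\psi$ is odd, satisfies $\psi'>-1$, and is strictly concave on $[0,\infty)$. Let $t^\star\ge0$ be its largest fixed point. For $t>0$, the difference $\psi(t)-t$ has the sign of $t^\star-t$. Hence
\[
-1<\frac{\psi(t)-t^\star}{t-t^\star}<1\qquad(t>0,\ t\ne t^\star).
\]
It follows that $\Phi(y)=\big||y|-t^\star\big|$ strictly decreases under the update, except at $0$ and $\pm t^\star$, where it is unchanged. So each orbit is bounded and $\Phi(y_n)$ converges. Every limit point $y$ satisfies $\Phi(-\psi(y))=\Phi(y)=\lim\Phi(y_n)$. Thus either $y_n\to0$ or $|y_n|\to t^\star$.

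The update exchanges $t^\star$ and $-t^\star$, so in both cases $(y_{2n})$ and $(y_{2n+1})$ converge, and their limits are opposite. If $\liminf|x_n(p)-x_n(p')|=0$, the two orbits therefore have the same even and odd limits, and the pair is not scrambled.
\end{proof}

For large $N$, feedback from the state is essential here: by Corollary~\ref{cor:schedule}, when $\gamma\ne\delta$ no schedule in $[\eta_{\min},\eta_{\max}]$ fixed in advance avoids chaos.

Continuity of the rule cannot be dropped either. Without it, an arbitrarily narrow range of rates suffices to reach the equilibrium, in the spirit of the targeting method of \cite{SOGY}.

\begin{proposition}
Let $b\in(0,1)$ and $\kappa>1$. For all large $a$, every $p\in(0,1)$ can be brought exactly to $b$ by finitely many MWU steps with rates in $[a,\kappa a]$.
\end{proposition}

\begin{proof}
Choose $L,\eps>0$ with $\kappa\phi(L)\ge1-b+\eps$ and $\kappa|\phi(-L)|\ge b+\eps$. Let $a$ be so large that $a\eps\ge2L$ and $a\phi(y)/y\ge3$ for $0<|y|\le L$. The values of $y$ that can be reached from $p$ in $n$ steps form a compact interval $Y_n$. These intervals are uniformly bounded by \eqref{eq:trap}.

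Suppose that none of them contains $0$. Since $|y|$ at least doubles while $|y|\le L$, some $Y_n$ contains a point of modulus at least $L$. Say $Y_n=[u,v]\subset(0,\infty)$, the other case being symmetric, and put $u'=\max\{u,L\}\in Y_n$. Then $Y_{n+1}$ contains $v-a\phi(v)$ and $u'-\kappa a\phi(u')$. Its length therefore satisfies
\[
|Y_{n+1}|\ge v-u'+a\eps\ge|Y_n|+L.
\]
As $Y_{n+1}$ misses $0$, it again contains a point of modulus at least $L$. Repeating the argument gives $|Y_n|\to\infty$, a contradiction.
\end{proof}

\section{Conclusion}

In a large two-route linear congestion game, continuous adaptation of a common learning rate can remove chaos exactly when $\eta_{\max}/\eta_{\min}$ is at least the ratio of the cost slopes. The pseudo-regret rule does not make lasting use of its range, and its entropy is that of its limiting rate.

As in \cite{source}, the chaos established here is topological. In general it need not affect a set of initializations of positive measure: for rational $b$ and large constant rates, almost every orbit tends to a cycle \cite[Lemma 5.1]{natural}. For three or more routes, Corollary~\ref{cor:routes} gives only a sufficient condition. We do not know whether any finite range of rates lets a continuous rule avoid chaos in all large populations of such a game.

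\appendix

\section{Omitted proofs of Section~\ref{sec:fixed}}\label{app:fixed}

\subsection{Expansion from the equilibrium}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Write $K=[k_-,k_+]$. We have $F(y)<y$ for $y>0$ and $F(y)>y$ for $y<0$. So if $k_+>0$, its preimages in $K$ are negative, and if $k_-<0$, its preimages in $K$ are positive. Since $K\ne\{0\}$, there are points $u<0<v$ in $K$ with $F(u)=k_+$ and $F(v)=k_-$. As $F(v)\le u<F(0)$, some $z\in(0,v]$ has $F(z)=u$. Then $F^2(z)=k_+\ge z$.

For $y>0$ and $t=\phi(y)$ we have $F^2(y)-y=-a\big(t+\phi(y-at)\big)$. This is negative if $t\ge b$. If $t<b$, it has the sign of $a-Q(t)$, where
\[
Q(t)=\frac{\phi^{-1}(t)-\phi^{-1}(-t)}{t}=\frac2t\Big(\artanh\frac tb+\artanh\frac t{1-b}\Big).
\]
The power series of $\artanh$ shows that $Q$ is strictly increasing on $(0,\beta)$, with $Q(0^+)=2/(b(1-b))$. From $F^2(z)\ge z$ we get $\phi(z)<\beta$ and $a\ge Q(\phi(z))$. Hence $ab(1-b)>2$, and $F^2(y)>y$ for all $y\in(0,z)$.

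The set $W=\bigcup_kF^k(V)$ is a forward invariant interval, since each $F^k(V)$ contains $0$. Because $F'(0)<0$, it contains an interval $V'=[0,\eps]$ with $\eps>0$. Let $w=\sup\bigcup_kF^{2k}(V')>0$. If $w$ is finite, continuity gives $F^2(w)\le w$. So $w\ge z$ in every case. The forward invariant interval $\overline W$ therefore contains $z$. It then contains $F^2(z)=k_+$, hence $v$, and hence $F(v)=k_-$. Thus $W\supseteq\intr K$.
\end{proof}

\subsection{Horseshoes}

\begin{proof}[Proof of Lemma~\ref{lem:horseshoe}]
Apply Theorem~\ref{thm:classical}(i) to $f_a$ on $[0,1]$, with an exponent in $(\lambda,h(f_a))$, and discard the leftmost and rightmost intervals. For large $q$, at least $\max\{2,e^{\lambda q}\}$ intervals $J_i$ remain. Let $Z$ be a compact interval that contains them in its interior and lies strictly between the two discarded intervals. Then $Z\subset(0,1)$, and in the coordinate $y$ we obtain (i).

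Take $R\ge a$ with $Z\subset[-R,R]$, and put $K=\bigcap_nF^n([-R,R])$. By \eqref{eq:trap}, this is a compact interval with $0\in K=F(K)$. Since $Z\subseteq G(Z)$, we have $Z\subseteq K$. Lemma~\ref{lem:core} gives $ab(1-b)>2$. To prove (ii), pick $i$ with $0\notin J_i$. By Lemma~\ref{lem:core}, the endpoint of $J_i$ farther from $0$ lies in some $F^k(V)$. This interval also contains $0$, so it contains $J_i$. Hence $Z\subset\intr F^{k+q}(V)$.

For (iii), we define compact intervals $Z_w$ for finite words $w$ over $\{1,2\}$. Let $Z_\emptyset=Z$. Choose $Z_i\subseteq J_i$ mapped by $G$ onto $Z$. Inductively, for letters $i,j$, choose $Z_{iwj}\subseteq Z_{iw}$ mapped by $G$ onto $Z_{wj}$. In each case we require that endpoints go to endpoints. Induction on the length shows that $Z_{wj}\subset\intr Z_w$, and that distinct words of equal length give disjoint intervals.

Thus at most $|Z|/\eps$ words of length $k$ have $|Z_w|>\eps$. Choose $k$ with $2^k>k|Z|/\eps$. Then there is a word of length $k$ all of whose cyclic rotations give intervals of length at most $\eps$. Let $D_j$ be the interval of its $j$-th rotation to the left. Since $G(Z_{iw})=Z_w$ and $Z_{wi}\subset\intr Z_w$, we have $D_{j+1}\subset\intr G(D_j)$. Finally, $G^k(D_j)=Z$, so (i) gives $Z\subset\intr G^{k+1}(D_j)$.
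\end{proof}

\subsection{Pseudo-orbits at zero entropy}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
By \eqref{eq:trap}, both sequences lie in a compact interval $I$ with $F(I)\subset\intr I$. We have $h(F|_I)=0$. The two sequences have a common limit point $z$. The set of limit points of an asymptotic pseudo-orbit is closed and forward invariant, so for both sequences it contains $\omega(z)$.

Fix $\eps>0$. We will find pairwise disjoint compact intervals $L_i$, indexed modulo some $m$ and possibly reduced to points, such that $|L_i|\le\eps$, $F(L_i)\subseteq L_{i+1}$, and both sequences approach $L=\bigcup_iL_i$.

This suffices. The $L_i$ are at positive distance from each other, so there are $i,i'$ with $\dist(u_n,L_{n+i})\to0$ and $\dist(u'_n,L_{n+i'})\to0$. The hypothesis $\liminf|u_n-u'_n|=0$ forces $i\equiv i'\pmod m$, and then $\limsup|u_n-u_n'|\le\eps$. The intervals below depend only on $z$ and $\eps$, so it is enough to treat $(u_n)$.

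\medskip\noindent\emph{Case 1: $\omega(z)$ is finite.} Then it contains a periodic point $p$, of period $m$ say, and we let $L$ be the orbit of $p$. Put $G=F^{2m}$. Some subsequence $w_n=u_{2mn+i}$ has $p$ as a limit point, and it is an asymptotic pseudo-orbit of $G$. It suffices to show that $w_n\to p$.

Suppose not. We have $G'(p)=((F^m)'(p))^2\ge0$, and the fixed points of $G$ are isolated by analyticity. So we can choose $t>0$ such that $p$ is the only fixed point of $G$ in $[p-t,p+t]$, that $G'>-1$ there, and that $|w_n-p|<t\le|w_{n+1}-p|$ for infinitely many $n$. Along these times we find a limit point $v$ of $(w_n)$ with
\[
|v-p|\le t\le|G(v)-p|.
\]
Thus $v\ne p$. The slope $(G(v)-p)/(v-p)$ has modulus at least $1$, exceeds $-1$, and differs from $1$, so it exceeds $1$. Assume $v>p$, the other case being symmetric. Then $G(y)>y$ on $(p,v]$.

We claim that $G((p,v_+])\subset(p,v_+)$ for some $v_+>v$. If $G>p$ on $(p,\max I]$, take $v_+=\max I$. Otherwise let $e>v$ be the first point to the right of $p$ with $G(e)=p$, and let $c$ maximize $G$ on $[p,e]$. If $G(c)\ge e$, then the images of $[p,c]$ and $[c,e]$ both contain $[p,e]$, which contradicts zero entropy by Theorem~\ref{thm:classical}(i). Hence $v<G(c)<e$, and any $v_+\in(G(c),e)$ proves the claim.

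Choose $v_-\in(p,v)$ smaller than $\min_{[v,v_+]}G$. Then $G$ maps $[v_-,v_+]$ into its interior. Since $v$ is an interior point, $(w_n)$ enters this interval at arbitrarily late times. Since $w_{n+1}-G(w_n)\to0$, it eventually stays there. This is impossible, because $p$ is a limit point of $(w_n)$.

\medskip\noindent\emph{Case 2: $\omega(z)$ is infinite.} Take the intervals $L_{k,i}$ of Theorem~\ref{thm:classical}(ii), and put $\Gamma=\bigcap_k\bigcup_iL_{k,i}$. This set is compact and forward invariant, contains $\omega(z)$, and meets every $L_{k,i}$. It contains no periodic point, since the period would be divisible by every power of two.

We have $\max_i|L_{k,i}|\to0$. Otherwise some nested sequence of these intervals would intersect in a nondegenerate interval. Its iterates would be pairwise disjoint and would remain in $\Gamma$, so they could not tend to a periodic orbit. This contradicts Theorem~\ref{thm:classical}(iii).

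The map $F$ has finitely many critical points in $I$. Fix $k$ so large that $|L_{k,i}|\le\eps$ for all $i$, and that every critical point in $\bigcup_iL_{k,i}$ belongs to $\Gamma$. Let $L_i$ be the convex hull of $\Gamma\cap L_{k,i}$. The extreme values of $F$ on $L_i$ are attained at endpoints or critical points, and these lie in $\Gamma$. Hence $F(L_i)\subseteq L_{i+1}$.

The boundary of $L=\bigcup_iL_i$ is a finite subset of $\Gamma$, so it contains no periodic point. Each boundary point therefore has an iterate in $\intr L$. As $L$ is forward invariant, there are $r\ge1$ and a compact neighborhood $B$ of $L$ with $F^r(B)\subseteq L$. The sequence $(u_n)$ visits $B$ at arbitrarily late times, because $\omega(z)\subseteq L$. Also $u_{n+r}-F^r(u_n)\to0$. So after a sufficiently late visit, at time $n$ say, we have $u_{n+jr}\in B$ for all $j$, and $\dist(u_{n+jr},L)\to0$ as $j\to\infty$. By the forward invariance of $L$, the whole sequence approaches $L$.
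\end{proof}

\end{document}
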